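\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\title{Communication-Optimal Layer Fusion for\\ Convolutional Chains of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data movement required by one convolutional layer is known up to a constant factor, but a network can cost far less than the sum of its layers, because layers can be fused. We determine the cost of the whole network. For every chain of dense convolution, depthwise convolution and pooling layers, evaluated by the direct formulas with periodic boundaries, we prove a lower bound for all sequential schedules, including those that recompute, and give a fused tiling that attains it. The bounds match up to absolute constant factors in the traffic and in the cache size. These factors do not depend on the depth or on any layer parameter. The cost is the number of weights plus the length of a shortest path whose edge lengths are maxima of at most five explicit terms. Our general schedule may recompute heavily. If no activation array is more than a constant factor larger than an earlier one, the same cost is attained with no recomputation.
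\end{abstract}

\section{Introduction}

Much of the time and energy spent on a convolutional neural net (CNN) goes into moving data between main memory and cache. Demmel and Dinh \cite{DD18} found the least possible traffic for a single convolutional layer, for all loop bounds, strides and cache sizes. A network, however, is a sequence of layers, and the output of one need not visit main memory before the next consumes it. Fusing layers in this way is now a standard optimization \cite{ACFM16}. It leaves a basic question: how few words can \emph{any} schedule of the entire network move?

In this paper we consider $D$ layers applied one after another:
\begin{align}
&\text{for } \ell=1:D,\ \text{for all } k,b,w,h \notag\\
&\qquad X_\ell(k,b,w,h)=f_\ell\Big(\bigoplus_{c,r,s} \mathit{Filter}_\ell(k,c,r,s)\times X_{\ell-1}(c,b,\sigma_\ell w+r,\tau_\ell h+s)\Big).\label{eq:net}
\end{align}
Each layer has its own channel count, filter size and strides, and may be dense, depthwise or pooling. Boundaries are periodic, and a filter is no smaller than its stride and no larger than its input image. A schedule may interleave the layers freely, reorder the sums and recompute values. It must use the products in \eqref{eq:net}, so FFT, Winograd and Strassen methods are excluded.

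Our first contribution is a lower bound for all such schedules with a cache of size $M$. It is expressed through
\[
\Phi(M)=(\text{number of weights})+\min_{0=j_0<j_1<\dots<j_n=D}\ \sum_{m=1}^{n}T(j_{m-1},j_m).
\]
The minimum is over partitions of the chain into blocks that pass an explicit size test, and $T$ is a maximum of at most five algebraic terms. We prove that every schedule moves $\Omega(\Phi(60M))$ words (Theorem~\ref{thm:LB}). Our second contribution is a schedule that moves $O(\Phi(M))$ words with a cache of size $O(M)$ (Theorem~\ref{thm:UB}). All the constants are absolute. The best partition is a shortest path and can be found in $O(D^2)$ arithmetic operations.

The general schedule may need an amount of arithmetic exponential in the length of a block. This can be avoided when the activation arrays do not grow much. If no array is more than $\kappa$ times larger than an earlier one, we attain the bound without recomputation, losing a factor $O(\kappa)$ in traffic and cache size (Theorem~\ref{thm:once}). For bounded $\kappa$ this settles the problem in the model of \cite{DD18} as well, and it extends to non-overlapping identity shortcuts. Without such a hypothesis, recomputation can save a factor of order $M^{1/2}$.

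Independence of the depth is essential. On a stack of identical layers, fusion saves at most a factor of order $D$, so a bound whose constant depends on $D$ cannot tell fused schedules from unfused ones. For example, take $D$ dense layers with $C$ channels, $N$ positions, square images, $R\times R$ filters ($R\ge2$) and unit strides. Suppose the cache is somewhat larger than the weights of one layer and somewhat smaller than the activations of one image. Then the optimal traffic is
\begin{equation}\label{eq:uniform}
\Theta\Big(NC+DNC\cdot\max\big(C^2R^2/M,\ R(C/M)^{1/2}\big)\Big),
\end{equation}
whereas running the optimal single-layer algorithm $D$ times costs $\Theta(DNC)$.

Communication lower bounds go back to Hong and Kung \cite{HK81}, and were extended to general loop nests in \cite{CDKSY13}. The bounds of \cite{DD18} were refined in \cite{CDDHH22}, again for one layer. Bounds for the stages of a computation cannot simply be added. Elango et al.\ \cite{ERPRS14} address this by forbidding recomputation, and Zhang, Xiao and Tan \cite{ZXT21} give a composition method that they apply to the stages of a single convolution. Tight bounds are known for networks in which no weight is reused \cite{GBH23} and for the two fused matrix products of attention \cite{DFERR22,SY24}.

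On the algorithmic side, Occam \cite{GLVT21} already partitions a CNN into fused groups by dynamic programming. The tools of \cite{HTEP24,GWES24,AGSE26} model or search large spaces of tiled mappings, some with recomputation. Their guarantees are relative to the space considered. We know of no earlier bound that is tight against all schedules for convolutional chains of arbitrary depth and shape.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:review} reviews the single-layer bound. Section~\ref{sec:LB} proves the lower bound and Section~\ref{sec:UB} attains it. Section~\ref{sec:once} treats schedules without recomputation.

\section{CNN Model}\label{sec:model}

We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$, and $x\asymp y$ if also $y\lesssim x$.

\paragraph{The network.} Layer $\ell\in\{0,\dots,D\}$ has $C_\ell$ channels and $B$ images of size $W_\ell\times H_\ell$. The entries of $X_\ell$ are its \emph{neurons}. It has $N_\ell=BW_\ell H_\ell$ positions and $A_\ell=C_\ell N_\ell$ neurons. In \eqref{eq:net}, $0\le r<R_\ell$ and $0\le s<S_\ell$, spatial subscripts are reduced modulo the image size, and
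\[
W_{\ell-1}=\sigma_\ell W_\ell,\qquad H_{\ell-1}=\tau_\ell H_\ell,\qquad \sigma_\ell\le R_\ell\le W_{\ell-1},\qquad \tau_\ell\le S_\ell\le H_{\ell-1}.
\]
The function $f_\ell$ is scalar, and $\oplus$ is a sum or a maximum. Layer $\ell\ge1$ has $F_\ell$ weights and is of one of three kinds.
\begin{itemize}
\item \emph{Dense}: $c$ runs over all channels, and $F_\ell=C_\ell C_{\ell-1}R_\ell S_\ell$. This includes fully connected layers.
\item \emph{Depthwise}: $C_\ell=C_{\ell-1}$, only $c=k$ occurs, and $F_\ell=C_\ell R_\ell S_\ell$.
\item \emph{Pooling}: as for depthwise, but with one weight per channel, so $F_\ell=C_\ell$. That weight is $1/(R_\ell S_\ell)$ for averaging and $1$ for a maximum.
\end{itemize}
The products in \eqref{eq:net} are the \emph{terms} of the neuron on the left. Since filters are at least as large as strides, every neuron and weight is needed for some output.

\paragraph{Schedules.} A word holds a weight, the value of a neuron, or a partial sum of the terms of one neuron. We say that this weight or neuron \emph{owns} the word. Initially the cache is empty and main memory holds $X_0$ and the weights. At the end main memory must hold $X_D$. A schedule may load, store and discard words. With operands and result in cache, it may form a term, combine two disjoint partial sums of a neuron, or apply $f_\ell$ to a complete sum. Any operation may be repeated. Let $Q(M)$ be the least number of loads and stores with a cache of $M$ words. Let $Q_0(M)\ge Q(M)$ be the same minimum when each term and each neuron is computed only once.

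\paragraph{Receptive fields.} For $i\le j$, layers $i+1,\dots,j$ together have stride $\sigma_{ij}=W_i/W_j$ and filter width $R_{ij}$, where $R_{jj}=1$ and $R_{i-1,j}=\sigma_i(R_{ij}-1)+R_i$. By induction, for $i<j$,
\begin{equation}\label{eq:field}
R_{ij}=R_{i,j-1}+(R_j-1)\sigma_{i,j-1},\qquad
\frac{R_{ij}}{W_i}=\frac1{W_j}+\sum_{\ell=i+1}^{j}\frac{R_\ell-\sigma_\ell}{W_{\ell-1}}.
\end{equation}
In particular $R_{ij}\ge\sigma_{ij}$. Define $\tau_{ij}$ and $S_{ij}$ likewise. Put $\chi_{ij}=C_i$ if one of the layers $i+1,\dots,j$ is dense, and $\chi_{ij}=1$ otherwise. A neuron of layer $j$ depends on $V_{ij}$ neurons of layer $i$, through $E_{ij}$ weights, where
\[
V_{ij}=\chi_{ij}\min(R_{ij},W_i)\min(S_{ij},H_i),\qquad
E_{ij}=\sum_{\ell=i+1}^{j}\chi_{\ell j}\,F_\ell/C_\ell .
\]
Both are nondecreasing in $j$. The quantities $E_{ij}$, $R_{ij}$ and $R_{ij}/W_i$ are nonincreasing in $i$.

\section{Review of a Single Layer}\label{sec:review}

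In our notation, the result of \cite{DD18} is that a dense layer $j$, on its own, costs
\begin{equation}\label{eq:DD}
\Theta\Big(\max\big(F_j,\ A_{j-1},\ A_j,\ F_jN_j/M,\ (A_{j-1}A_jF_j/M)^{1/2}\big)\Big).
\end{equation}
The first three terms are array sizes. The fourth counts pairs of words that must meet in cache. The fifth comes from splitting each filter index into a quotient and a remainder modulo the stride. We need a weighted version of this last argument, and the proof is essentially that of \cite{DD18}.

For a term of layer $j$, write $o$ for the neuron it belongs to, $g$ for its weight, and $u$ for the neuron of layer $j-1$ that it reads.

\begin{lemma}\label{lem:LW}
Let layer $j$ be dense or depthwise. Let $O$ be a set of its neurons and $G$ a set of its weights. Let $\varphi$ be a $[0,1]$-valued function on the neurons of layer $j-1$, with mean $\bar\varphi$. In the depthwise case assume that $\varphi$ does not depend on the channel. Then, for a uniformly random term,
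\[
\Ex\big[1_O(o)\,1_G(g)\,\varphi(u)\big]\le4\Big(\frac{|O|}{A_j}\cdot\frac{|G|}{F_j}\cdot\bar\varphi\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Enlarge $R_j$ and $S_j$ to multiples of the strides, leaving the new weights out of $G$. This divides the left side by at most $4$. Write $r=\sigma_jr'+r''$ and $s=\tau_js'+s''$, and fix $r',s'$. Put $p=(b,w,h)$. Put $q=(r'',s'',c)$ in the dense case and $q=(r'',s'')$ in the depthwise case. The variables $k,p,q$ are independent, and the three factors are functions of $(k,p)$, $(k,q)$ and $(p,q)$. By the Loomis--Whitney inequality \cite{LW49}, which here is two applications of Cauchy--Schwarz, the expectation is at most the product of their $L^2$ norms. The neuron $u$ is uniform, so the last norm is at most $\bar\varphi^{1/2}$. Now average over $r',s'$ and use concavity of the square root.
\end{proof}

\section{Communication Lower Bounds}\label{sec:LB}

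\subsection{Communication lower bounds for whole networks}

A \emph{block} $(i,j)$, with $i<j$, consists of layers $i+1,\dots,j$ and has input $X_i$. Its \emph{interior} is $i+1,\dots,j-1$. The block is \emph{fusable} if
\[
V_{i,j-1}\le M\qquad\text{and}\qquad E_{i,j-1}\le M.
\]
Thus only the data behind one neuron of layer $j-1$ must fit in cache. A single layer is always fusable.

The block is \emph{mixing} if some interior layer is dense. An interior layer $\ell$ is \emph{private} if none of $\ell+1,\dots,j-1$ is dense. Each weight of a private layer serves just one channel of layer $j-1$. Let $P_{ij}$ be the total number of weights in private layers, and set
\[
\pi=\max(1,P_{ij}/M),\quad
\alpha=\begin{cases}\pi&\text{if mixing,}\\1&\text{otherwise,}\end{cases}\quad
\beta=\begin{cases}\pi&\text{if layer $j$ is dense,}\\1&\text{otherwise,}\end{cases}\quad
\gamma=\min(\alpha,\beta).
\]
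Our algorithm will go through the channels of layer $j-1$ in several passes, and $\alpha$ and $\beta$ will measure how many passes touch each input and each output. Finally, let
\[
U_{ij}=\chi_{i,j-1}\,N_j\min(R_{i,j-1},\sigma_{ij})\min(S_{i,j-1},\tau_{ij}).
\]
If layer $j$ is not pooling, this counts the neurons of layer $i$ that feed the terms of one of its weights. Note that $N_j\le U_{ij}\le\chi_{i,j-1}N_i\le A_i$. The cost of a fusable block is
\begin{equation}\label{eq:T}
T(i,j)=\max\Big(\alpha A_i,\ \ \beta A_j,\ \ \frac{\gamma A_jV_{ij}}{M},\ \ \frac{F_jU_{ij}}{M},\ \ \Big(\frac{\gamma A_iA_jF_j}{M}\Big)^{1/2}\Big).
\end{equation}
The last two terms are omitted if layer $j$ is pooling. The last is also omitted if the block has no dense layer. Define
\[
\Phi(M)=\sum_{\ell=1}^DF_\ell+\min\sum_{m=1}^nT(j_{m-1},j_m),
\]
the minimum being over all $0=j_0<\dots<j_n=D$ such that every $(j_{m-1},j_m)$ is fusable. For one dense layer this agrees with \eqref{eq:DD}.

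\begin{theorem}\label{thm:LB}
For every network of Section~\ref{sec:model} and every $M$, we have $\Phi(60M)\lesssim Q(M)$.
\end{theorem}

The proof extracts a partition from an arbitrary schedule. We cut the chain so that, between cuts, the schedule rarely saves a neuron. Random paths then bound the cost of a block ending at each cut. The same transfers may be charged to several of these blocks, and the last step shows that this costs only a constant factor.

For the rest of this section, fix a schedule with cache size $M$ and $Q$ transfers. Fusability, $\pi$ and $T$ refer to $M'=60M$. Clearly $Q\ge A_0+A_D+\sum_\ell F_\ell$.

\subsection{Rounds and cuts}

As in \cite{HK81}, start a new \emph{round} after every $M$ transfers. We may assume that the cache is emptied at the very end. Let $\Delta_t$ be the set of neurons and weights that own a word which is transferred in round $t$, or is in cache when round $t$ begins or ends. There are at most $Q/M$ boundaries between rounds, so
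\[
|\Delta_t|\le3M,\qquad\sum_t|\Delta_t|\le3Q.
\]
Let $x_\ell$ be the number of neurons and weights of layer $\ell$ in $\Delta_t$, summed over $t$. Let $y_\ell$ be the fraction of the neurons of layer $\ell$ that lie in some $\Delta_t$. Then $y_\ell A_\ell\le x_\ell$ and $\sum_\ell x_\ell\le3Q$.

\begin{lemma}\label{lem:closure}
Suppose the value of a neuron $v\notin\Delta_t$ is in cache during round $t$. Then $v$ is not in layer $0$, the weights of all its terms are in $\Delta_t$, and the value of every neuron it reads is in cache at some time in round $t$.
\end{lemma}

\begin{proof}
No word owned by $v$ enters the round, so every term of $v$ is formed during the round. A weight that is in cache during the round was either there at the start or loaded.
\end{proof}

\begin{lemma}\label{lem:cuts}
There is a set $Z$ of layers, containing $0$ and $D$, such that $\sum_{\ell\in Z}A_\ell\lesssim Q$, and $\sum_{a<\ell<j}y_\ell\le1/64$ whenever $a<j$ are consecutive in $Z$.
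\end{lemma}

\begin{proof}
We use the usual random-threshold rounding of a fractional cut. Lay half-open intervals of lengths $y_1,\dots,y_{D-1}$ end to end, and overlay a randomly shifted grid of spacing $1/64$. Let $Z$ consist of $0$, $D$ and the layers whose intervals contain a grid point. The second property always holds. Layer $\ell$ is chosen with probability at most $64y_\ell$, so the expected value of $\sum_ZA_\ell$ is at most $A_0+A_D+192Q$.
\end{proof}

We call $(a,j)$ a \emph{segment} if $a<j$ are consecutive in $Z$.

\subsection{Random paths}

Fix $j$. Choose a uniformly random term $e$ of layer $j$, with $o,g,u$ as in Section~\ref{sec:review}, and let $c$ be the channel of $u$. We define neurons $u_{j-1}=u,\ u_{j-2},\dots,u_0$, one in each layer. The channel of $u_{\ell-1}$ is a fresh uniform choice if layer $\ell$ is dense, and is that of $u_\ell$ otherwise. For the positions, draw $\theta,\theta'$ uniformly from $[0,1)$, once for the whole path. If $u$ is at $(b,w',h')$, put $u_\ell$ at
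\[
\big(b,\ \sigma_{\ell,j-1}w'+\lfloor\theta R_{\ell,j-1}\rfloor,\ \tau_{\ell,j-1}h'+\lfloor\theta'S_{\ell,j-1}\rfloor\big).
\]
Then $u_\ell$ reads $u_{\ell-1}$. Indeed, if $p=\lfloor\theta R_{\ell,j-1}\rfloor$, then
\[
\theta R_{\ell-1,j-1}=\sigma_\ell\,\theta R_{\ell,j-1}+\theta(R_\ell-\sigma_\ell)\in[\sigma_\ell p,\ \sigma_\ell p+R_\ell),
\]
and likewise for rows. Independent steps would concentrate the path near the center of the receptive field. Using one $\theta$ keeps it spread out at every depth.

\begin{lemma}\label{lem:spread}
Let $v$ be a neuron of layer $i<j$. Then:
\begin{enumerate}
\item[(a)] $\Pr(u_i=v\mid e)\le4/V_{i,j-1}$;
\item[(b)] $\Pr(u_i=v)\le16/A_i$, and this also holds if the path starts at a uniform neuron of layer $j-1$;
\item[(c)] $\Pr(u_i=v\mid o)\le36/V_{ij}$;
\item[(d)] $\Pr(u_i=v\mid g)\le4/U_{ij}$, if layer $j$ is not pooling.
\end{enumerate}
If $(i,j)$ is mixing, $c$ is independent of $u_i$. If in addition layer $j$ is dense, $c$ is independent of the pair $(o,u_i)$.
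\end{lemma}

\begin{proof}
The independence claims follow from the construction. In each case the channel, image, column and row of $u_i$ are independent. The channel is uniform on $\chi_{i,j-1}$, $C_i$, $\chi_{ij}$ and $\chi_{i,j-1}$ values, respectively. The image is uniform in (b) and (d). Rows behave like columns, so it remains to bound the probability of a given column.

We use the fact that a uniform choice among $n$ consecutive integers lands in a given class modulo $m$ with probability at most $\lceil n/m\rceil/n\le2/\min(n,m)$. Write $\sigma'=\sigma_{i,j-1}$ and $R'=R_{i,j-1}\ge\sigma'$. The column of $u_i$ is
\[
\sigma'(\sigma_jw+r)+\zeta\pmod{W_i},
\]
where $w,r,\zeta$ are independent and uniform on ranges of lengths $W_j,R_j,R'$.

In (a) only $\zeta$ is random, which gives $2/\min(R',W_i)$.

In (b), $\sigma_jw+r$ takes each value modulo $W_{j-1}$ with probability at most $2/W_{j-1}$, as does a uniform column. Also $\zeta$ must lie in a given class modulo $\sigma'$. This gives $4/W_i$.

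In (c), $w$ is fixed. The integer $\sigma'r+\zeta$ lies in $[0,R_{ij})$ and takes each value with probability at most $\min(1/R',2/(\sigma'R_j))$. This is at most $3/R_{ij}$, because $R_{ij}\le R'+\sigma'R_j$. Reducing modulo $W_i$ gives $6/\min(R_{ij},W_i)$.

In (d), $r$ is fixed. Now $\zeta$ must lie in a given class modulo $\sigma_{ij}$, and then determines $w$. This gives $2/(W_j\min(R',\sigma_{ij}))$.
\end{proof}

We now tie the path to the schedule. Consider the first computation of the neuron $o$, and let $t(e)$ be the round that formed the copy of $e$ used in it. Let $L$ be the largest $\ell<j$ with $u_\ell\in\Delta_{t(e)}$. By Lemma~\ref{lem:closure}, $L$ exists, and for $L<\ell<j$ all the $F_\ell/C_\ell$ weights of the channel of $u_\ell$ lie in $\Delta_{t(e)}$.

\begin{lemma}\label{lem:fus}
The block $(L,j)$ is fusable with probability at least $3/4$.
\end{lemma}

\begin{proof}
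Condition on $e$ and put $t=t(e)$. By Lemma~\ref{lem:spread}(a) and a union bound over $\Delta_t$, the probability that $V_{L,j-1}>M'$ is at most $12M/M'$.

Let $i$ be the largest index with $E_{i,j-1}>M'$, if there is one, and let $p=\Pr(L\le i)$. For $i<\ell<j$ the channel of $u_\ell$ is uniform on $\chi_{\ell,j-1}$ values. Hence $\Delta_t$ contains at least $p\,\chi_{\ell,j-1}F_\ell/C_\ell$ weights of layer $\ell$. Summing over $\ell$ gives $pE_{i,j-1}\le3M$, so $p\le3M/M'$. The two failure probabilities add up to at most $15M/M'=1/4$.
\end{proof}

\subsection{Proof of the lower bound for one segment}

Let $m(j)$ be the least $i$ such that $(i,j)$ is fusable. A schedule may regenerate the input of a segment from earlier layers, so the block in the next lemma may start before the segment does.

\begin{lemma}\label{lem:segment}
For every segment $(a,j)$ there is a fusable block $(i,j)$ with $i\le a$ and
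\[
T(i,j)\lesssim Y:=A_j+\sum_{\ell=m(j)}^{j}x_\ell .
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:cuts} and \ref{lem:spread}(b), $\Pr(L>a)\le16\sum_{a<\ell<j}y_\ell\le1/4$. So with probability at least $1/2$, $L\le a$ and $(L,j)$ is fusable. Sort the $i\le a$ with $(i,j)$ fusable into at most ten classes, according to whether $(i,j)$ is mixing and which term of \eqref{eq:T} is largest. Some class $\cS$ has $\Pr(L\in\cS)\ge1/20$. Put $T=\min_{i\in\cS}T(i,j)$. It suffices to prove
\begin{equation}\label{eq:goal}
\Pr(L\in\cS)\lesssim Y/T .
\end{equation}

Let $n_{it}$ be the number of neurons of layer $i$ in $\Delta_t$. Let $G_t$ be the set of weights of layer $j$ in $\Delta_t$. Let $O_t$ be the set of neurons of layer $j$ that have a term with $t(e)=t$. A neuron in $O_t\setminus\Delta_t$ must finish its first computation in round $t$, and this happens for only one $t$. Therefore
\[
\sum_t|O_t|\le Y,\qquad\sum_t|G_t|\le Y,\qquad\sum_t\sum_{i\in\cS}n_{it}\le Y,\qquad\sum_in_{it}\le3M.
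\]
Let $K_{it}$ be the set of channels of layer $j-1$ whose private weights in the block $(i,j)$ all lie in $\Delta_t$. Since $|\Delta_t|\le M'$, we have $\Pr(c\in K_{it})\le1/\pi$. Here and below, $\pi,\alpha,\beta,\gamma$ belong to the block in question. The event that $L=i$ and $t(e)=t$ implies
\[
u_i\in\Delta_t,\qquad o\in O_t,\qquad g\in G_t,\qquad c\in K_{it}.
\]
We bound its probability according to the term that defines $\cS$.

\emph{First term.} By Lemma~\ref{lem:spread}(b), $\Pr(u_i\in\Delta_t,\ c\in K_{it})\le16n_{it}/(\alpha A_i)\le16n_{it}/T$. Summing over $i$ and $t$ gives \eqref{eq:goal}.

\emph{Second term.} Let $i^*=\max\cS$. Then $K_{it}\subseteq K_{i^*t}$ for all $i\in\cS$, so
\[
\Pr(L\in\cS,\ t(e)=t)\le\Pr(o\in O_t,\ c\in K_{i^*t})\le|O_t|/(\beta A_j)\le|O_t|/T.
\]
We used that $o$ and $c$ are independent when layer $j$ is dense. Sum over $t$.

\emph{Third term.} By Lemma~\ref{lem:spread}(c),
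\[
\Pr(o\in O_t,\ u_i\in\Delta_t,\ c\in K_{it})\le\frac{36|O_t|n_{it}}{\gamma A_jV_{ij}}\le\frac{36|O_t|n_{it}}{M'T}.
\]
Sum over $i$ and then over $t$.

\emph{Fourth term.} By Lemma~\ref{lem:spread}(d), $\Pr(g\in G_t,\ u_i\in\Delta_t)\le4|G_t|n_{it}/(M'T)$. Sum in the same way.

\emph{Fifth term.} Here we must treat all of $\cS$ at once. The number $\gamma$ is the same for all $i\in\cS$: mixing blocks ending at $j$ have the same private layers, and other blocks have $\gamma=1$. Put
\[
\varphi_t(u)=\Pr(u_i\in\Delta_t\text{ for some }i\in\cS\mid u).
\]
If the class is mixing and layer $j$ is dense, multiply this by the indicator of $c\in K_{it}$, which does not depend on $i$. By Lemma~\ref{lem:spread}(b),
\[
\bar\varphi_t\le\sum_{i\in\cS}\frac{16n_{it}}{\gamma A_i}\le\frac{48M}{\gamma\min_{\cS}A_i}.
\]
If layer $j$ is depthwise, the fifth term is present only for mixing blocks, and then $\varphi_t$ does not depend on the channel. So Lemma~\ref{lem:LW} applies and gives
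\[
\Pr(L\in\cS,\ t(e)=t)\lesssim(|O_t||G_t|)^{1/2}/T\le(|O_t|+|G_t|)/T.
\]
Sum over $t$.
\end{proof}

\subsection{Proof of the lower bound for the whole chain}

We cannot add up Lemma~\ref{lem:segment} over all segments, because many of the intervals $[m(j),j]$ may overlap. We will show that it is needed for only a few of the segments in any overlap.

\begin{lemma}\label{lem:trunc}
Let $(i,j)$ be fusable, with multiplier $\alpha$, and let $i<\ell<j$. Then $(i,\ell)$ is fusable and $T(i,\ell)\le\max(\alpha A_i,A_\ell)$. If one of the layers $\ell+1,\dots,j-1$ is dense, then $T(i,\ell)\le\max(A_i,A_\ell)$.
\end{lemma}

\begin{proof}
By monotonicity $V_{i\ell},E_{i\ell}\le M'$, and $(i,\ell)$ is fusable. If $(i,j)$ is not mixing, then $(i,\ell)$ has no dense layer, its multipliers are $1$, $U_{i\ell}\le N_i$ and $F_\ell\le C_iM'$. Otherwise let $d$ be the last dense interior layer of $(i,j)$. All the weights of layers $i+1,\dots,d-1$ are counted in $E_{i,j-1}$, so there are at most $M'$ of them.
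\begin{itemize}
\item If $\ell<d$, the multipliers of $(i,\ell)$ are $1$ and $F_\ell\le M'$.
\item If $\ell=d$, they are again $1$, and $F_\ell\le P_{ij}\le\alpha M'$.
\item If $\ell>d$, the first multiplier is at most $\alpha$, the other two are $1$, and $F_\ell\le\alpha M'$.
\end{itemize}
In each case substitute into \eqref{eq:T}, using $V_{i\ell}\le M'$ and $U_{i\ell}\le A_i$.
\end{proof}

Call a segment $(a,j)$ \emph{cheap} if some fusable $(i,j)$ with $i\le a$ has $T(i,j)\le\max(A_a,A_j)$, and \emph{costly} otherwise.

\begin{lemma}\label{lem:overlap}
Each layer lies in $[m(j),j]$ for at most three costly segments $(a,j)$.
\end{lemma}

\begin{proof}
Fix $j$ and put $m=m(j)$. Let $d$ be the last dense layer before $j$, or $0$ if there is none. We claim that a segment $(a',j')$ with $m\le a'<j'<j$ is cheap unless $a'<d\le j'$.

Suppose $d\le a'$. Then $\chi_{a',j-1}=1$, so $V_{a',j-1}\le V_{m,j-1}$. Also $E_{a',j-1}\le E_{m,j-1}$. Hence $(a',j)$ is fusable and not mixing, and Lemma~\ref{lem:trunc} gives $T(a',j')\le\max(A_{a'},A_{j'})$.

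Suppose $d>j'$. For $i<d$ we have
\[
V_{i,j-1}/A_i=B^{-1}\min(1,R_{i,j-1}/W_i)\min(1,S_{i,j-1}/H_i),
\]
which is nonincreasing in $i$. Choose $i\in\{m,a'\}$ with the smaller $A_i$. Then $V_{i,j-1}\le V_{m,j-1}$, so $(i,j)$ is fusable. The second part of Lemma~\ref{lem:trunc} gives $T(i,j')\le\max(A_{a'},A_{j'})$. This proves the claim.

Now suppose a layer lies in the intervals of four costly segments, ending at $j_1<j_2<j_3<j_4$. Then $m(j_4)\le j_1$. Apply the claim with $j=j_4$ to the second and third segments. At most one of them contains $d$, so the other is cheap, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Assign to each cheap segment a block that shows it to be cheap, and to each costly segment the block from Lemma~\ref{lem:segment}. By Lemmas~\ref{lem:cuts} and \ref{lem:overlap}, the total cost of the assigned blocks is $\lesssim\sum_ZA_\ell+\sum_\ell x_\ell\lesssim Q$.

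To turn them into a partition, start at $\ell=D$. While $\ell>0$, find the segment with $a<\ell\le j$ and its assigned block $(i,j)$. Put $(i,\ell)$ into the partition and continue from $i$. Since $i\le a$, no segment is used twice. By Lemma~\ref{lem:trunc}, $(i,\ell)$ is fusable and $T(i,\ell)\le T(i,j)+A_\ell$. In the first step $\ell=j$. In later steps $A_\ell$ is at most the cost of the previous assigned block, which starts at $\ell$. So the partition costs at most twice as much as the assigned blocks. Adding $\sum_\ell F_\ell\le Q$ finishes the proof.
\end{proof}

\section{Communication Optimal Algorithms}\label{sec:UB}

From now on fusability and $T$ refer to $M$ itself. The letter $\lambda\ge60$ denotes a sufficiently large absolute constant.

\begin{theorem}\label{thm:UB}
For every network of Section~\ref{sec:model} and every $M$, we have $Q(\lambda M)\lesssim\Phi(M)$. More precisely, with recomputation allowed, a fusable block $(i,j)$ can be evaluated with a cache of size $\lambda M$ and $O(T(i,j)+F_{i+1}+\dots+F_j)$ transfers. If $j=i+1$, nothing is recomputed.
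\end{theorem}

We tile only the last layer of a block. Whenever a tile needs a neuron of layer $j-1$, it rebuilds that neuron from a patch of $X_i$ held in cache. This gives a loop nest with three arrays in which an entry of the input array is much larger than one word.

\subsection{Determining the optimal tiling}

Consider a loop nest that accesses arrays $1,2,3$. It has a bounded number of \emph{plain} indices $x$, with ranges $L_x$. Each is seen by at most two arrays, including at least one of arrays $1$ and $2$. It also has two \emph{sliding pairs} of indices, with ranges $t_1\times t_1$ and $t_2\times t_2$. Of a sliding pair, array $1$ sees the first index, array $2$ the second, and array $3$ their sum. For a set $J$ of one or two arrays let
\[
n_J=(t_1t_2)^{|J|}\prod_{x\text{ seen by some array in }J}L_x .
\]
The nest has $n_{12}$ iterations. The next lemma uses linear programming duality as in \cite{DR16,DD20}.

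\begin{lemma}\label{lem:tile}
For any $M_1,M_2,M_3\ge1$, the nest can be partitioned into
\[
O\bigg(\max\Big(1,\ \max_a\frac{n_a}{M_a},\ \max_{a<a'}\frac{n_{aa'}}{M_aM_{a'}},\ \Big(\frac{n_1n_2n_3}{M_1M_2M_3}\Big)^{1/2}\Big)\bigg)
\]
tiles, each of which touches $O(M_a)$ entries of array $a$, for $a=1,2,3$.
\end{lemma}

\begin{proof}
Take a variable $\xi_x\in[0,\ln L_x]$ for each plain index. For each sliding pair, of range $t$, take $\mu,\nu_1,\nu_2,\nu_3\ge0$ with $\mu+\nu\le\ln t$, where $\nu=\nu_1+\nu_2+\nu_3$. Solve
\[
\max\ \sum_x\xi_x+\sum_{\rm pairs}(2\mu+\nu)\quad\text{s.t.}\quad
\sum_{x\text{ seen by }a}\xi_x+\sum_{\rm pairs}(\mu+\nu-\nu_a)\le\ln M_a\quad(a=1,2,3),
\]
and call the value $\omega$. Lowering two of the $\nu_a$ by $\delta$ and raising $\mu$ by $\delta$ preserves feasibility and the objective. So we may assume that $\nu=\nu_a$ for some $a$ in each pair.

Cut each plain index into intervals of length $\lceil e^{\xi_x}\rceil$. In a sliding pair, cut the subscript seen by array $a$ into intervals of length $\lceil e^{\mu}\rceil$, and one of the other two subscripts into intervals of length $\lceil e^{\mu+\nu}\rceil$. The remaining subscript is their sum or difference, so it takes $O(e^{\mu+\nu})$ values on a tile. The tiles have the required footprints, and there are $O(n_{12}e^{-\omega})$ of them.

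Dualize the three displayed constraints with multipliers $z_a\ge0$. Let $|z|=z_1+z_2+z_3$, and let $z(x)$ be the sum of $z_a$ over the arrays that see $x$. Then $\omega$ is the minimum over $z$ of
\[
\sum_az_a\ln M_a+\sum_x\max(0,1-z(x))\ln L_x+\max\big(0,\ 2-|z|,\ \max_a(1-|z|+z_a)\big)\ln(t_1t_2).
\]
Lowering a coordinate that exceeds $1$ to $1$ does not increase this expression. Hence
\[
\ln n_{12}-\omega=\max_{z\in[0,1]^3}\Big(\sum_x\min(1,z(x))\ln L_x+\min(2,|z|)\ln(t_1t_2)-\sum_az_a\ln M_a\Big).
\]
This function is affine on the cells into which the planes $z_a+z_{a'}=1$ and $|z|=2$ divide the cube. The vertices of the cells are the eight corners and $(\frac12,\frac12,\frac12)$. Evaluating there gives the stated terms, together with $n_{12}/(M_1M_2M_3)$, which is at most $n_{12}/(M_1M_2)$.
\end{proof}

\subsection{Verifying the cost of a fused block}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
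It suffices to treat one fusable block. Put $C=C_{j-1}$ and $V=V_{i,j-1}$.

\emph{Passes.} Each channel of layer $j-1$ has $P_{ij}/C\le M$ private weights. If the block has a dense layer, let $C'\le C$ be the largest number of channels whose private weights total at most $M$. Otherwise let $C'=1$. Divide the channels into $p=\lceil C/C'\rceil$ groups of at most $C'$. A \emph{pass} handles the terms of layer $j$ that read one group. We have $pC'\le2C$ and $p\ge\pi$. If the block has a dense layer, then $p\lesssim\pi$.

The interior weights that are not private are all counted in $E_{i,j-1}\le M$, and we keep them in cache throughout. The private weights of a group stay in cache during its pass. Thus each interior weight is loaded once.

\emph{Splitting the indices.} We describe columns; rows are treated in the same way. Write $\sigma=\sigma_j$, $R=R_j$, $\sigma'=\sigma_{i,j-1}$ and $\bar R=\min(R_{i,j-1},W_i)$. Set
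\[
\rho=\lceil\bar R/\sigma'\rceil,\qquad q=\lceil\rho/\sigma\rceil,\qquad t=\lceil R/(\sigma q)\rceil .
\]
Then $\rho\sigma'\asymp\bar R$, $q\le W_j$ and $qt\le2W_j$. Extending the splitting in \cite{DD18}, use successive divisions with remainder to write
\[
w=qt\,w_2+q\,w_1+w_0,\qquad r=\sigma q\,r_1+\rho\,r_2+r_0 .
\]
The ranges are
\[
w_0<q,\quad w_1,r_1<t,\quad w_2<\lceil W_j/(qt)\rceil,\quad r_0<\min(\rho,R),\quad r_2<\lceil\sigma q/\rho\rceil .
\]
Combinations that do not arise from a pair $(w,r)$ are skipped. The column read in layer $j-1$ is
\[
\sigma w+r=\sigma q\,(tw_2+w_1+r_1)+\rho r_2+(\sigma w_0+r_0),\qquad0\le\sigma w_0+r_0<2\rho .
\]
So the triple $(w_2,\,w_1+r_1,\,r_2)$ confines it to $2\rho$ consecutive columns. These depend on $O(\bar R)$ columns of layer $i$.

A pass is now a nest as in Lemma~\ref{lem:tile}, with sliding pair $(w_1,r_1)$ and its counterpart for rows. Array $1$ is the output and sees $b,w_0,w_1,w_2$. Array $2$ is the filter and sees $r_0,r_1,r_2$. Array $3$ sees $b,w_2,w_1+r_1,r_2$. If layer $j$ is dense, $k$ is seen by arrays $1$ and $2$, while $c$ is seen by array $2$, and also by array $3$ when the block is not mixing. If layer $j$ is not dense, the single channel index is seen by arrays $1$ and $2$; its range is $1$ unless the block is mixing. In every case an entry of array $3$ stands for a patch of $O(V)$ words of $X_i$, from which every term with that subscript can be computed.

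\emph{Executing a tile.} Apply Lemma~\ref{lem:tile} with $M_1=M_2=M$ and $M_3=M/V$. If layer $j$ is pooling, keep its $C'\le M$ weights in cache for the pass, and take $M_2$ so large that all terms involving it are at most $1$. For each tile, load its patches, its weights and the running sums of its outputs. For each term, evaluate the required neuron of layer $j-1$ by depth-first recursion, and add the term to its running sum. The recursion needs one accumulator per interior layer, and there are at most $E_{i,j-1}\le M$ such layers. Then store the running sums. A tile thus uses $O(M)$ space and $O(M)$ transfers. After the last pass, a sweep with $2A_j$ transfers applies $f_j$.

\emph{Counting transfers.} If $n_a\le M_a$ for all $a$, run the pass as one tile and pay only for the data it touches. Otherwise the term $1$ in Lemma~\ref{lem:tile} is redundant. In both cases a pass costs
\begin{equation}\label{eq:pass}
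O\Big(n_1+n_2+Vn_3+\frac{n_{12}+Vn_{13}+Vn_{23}}{M}+\Big(\frac{n_1n_2Vn_3}{M}\Big)^{1/2}\Big).
\end{equation}
For pooling, the terms that involve array $2$ are replaced by $C'$.

Checking the cases $\rho\le\sigma$ and $\rho>\sigma$ shows that
\[
q\asymp\max(1,\rho/\sigma),\qquad\lceil\sigma q/\rho\rceil\asymp\max(1,\sigma/\rho),\qquad t\lceil\sigma q/\rho\rceil\asymp\max(1,R/\rho).
\]
Up to constants, the column indices therefore contribute $W_j$, $R$ and $W_jR$ to $n_1$, $n_2$ and $n_{12}$. To $Vn_3$, $Vn_{13}$ and $Vn_{23}$ they contribute, respectively,
\begin{gather*}
\bar RW_j\sigma/\rho\asymp W_i,\qquad
\bar RW_j\max(1,R/\rho)\lesssim W_j\min(R_{ij},W_i),\\
\bar RW_jR/q\asymp W_jR\min(R_{i,j-1},\sigma_{ij}).
\end{gather*}
The second estimate holds because $\bar R$ and $\sigma'R$ are both at most $\min(R_{ij},W_i)$. Multiplying by the factors for rows, images and channels, and by the number of passes, gives
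\begin{gather*}
pn_1\lesssim\beta A_j,\qquad pVn_3\lesssim\alpha A_i,\qquad pVn_{13}\lesssim\gamma A_jV_{ij},\\
pn_2\lesssim F_j,\qquad pn_{12}\lesssim F_jN_j\le F_jU_{ij},\qquad pVn_{23}\lesssim F_jU_{ij},
\end{gather*}
where the second line applies when layer $j$ is not pooling. Summed over the passes, the last term of \eqref{eq:pass} is then $\lesssim(\alpha\beta A_iA_jF_j/(pM))^{1/2}$, and $\alpha\beta/p\le\gamma$. If the block has no dense layer, then $n_1n_2=n_{12}$, so that term is at most $Vn_3+n_{12}/M$ and can be dropped. This accounts for every term of \eqref{eq:pass}.
\end{proof}

\subsection{Observations}

\paragraph{A uniform stack.} Consider the network of \eqref{eq:uniform}, with $W\times W$ images. Assume $\lambda C^2R^2\le M$ and $\lambda M<CW^2$, and put
\[
n=\min\big(M/(C^2R^2),\ (M/C)^{1/2}/R\big).
\]
For cache size $60M$, the conditions on $E$ and $V$ limit a fusable block to $O(n)$ layers, and every block costs at least $NC$. For cache size $\lfloor M/\lambda\rfloor$, there are blocks of $\Omega(n)$ layers whose weights and receptive field $V_{ij}$ both fit, and these cost exactly $NC$. Hence $Q(M)\asymp DC^2R^2+NC(1+D/n)$. Since $NC>M$, this is \eqref{eq:uniform}. By Theorem~\ref{thm:once} below, the same formula holds for $Q_0(M)$.

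When $D$, $C$ and $M/(C^2R^2)$ are large enough, \eqref{eq:uniform} is far below $DNC^2R/M^{1/2}$. So even the cache-dependent terms of \eqref{eq:DD} cannot be added over the layers.

\paragraph{Sudden drops.} Take dense $1\times1$ layers with $1,C,C,C,1$ channels and $N\ge C^2$. If $M\ge4C^2$, a single block gives $\Phi(M)\asymp N$. If $M<C^2$, that block is not fusable and $\Phi(M)\ge NC$. So the optimal traffic can fall by a factor of order $M^{1/2}$ when the cache grows by a constant factor. This cannot happen in \eqref{eq:DD}, and it is why our theorems allow a constant factor in the cache size.

\section{Application to Schedules without Recomputation}\label{sec:once}

Let $\kappa=\max_{i\le\ell}A_\ell/A_i$. For example, $\kappa=1$ if the channel count grows only at strided layers, and by at most the product of the strides.

\begin{theorem}\label{thm:once}
For every network of Section~\ref{sec:model} and every $M$, we have $\Phi(60M)\lesssim Q_0(M)$ and $Q_0(\lambda\kappa M)\lesssim\kappa\,\Phi(M)$.
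\end{theorem}

The lower bound is Theorem~\ref{thm:LB}. For the upper bound we use skewed tiles, as in time skewing for stencils \cite{Won02}.

\begin{lemma}\label{lem:sweep}
Suppose layers $a+1,\dots,z$ have at most $M$ weights in all, that
\[
C_a\min(R_{az},W_a)\min(S_{az},H_a)\le M,
\]
and that $A_\ell\le\kappa A_a$ for $a\le\ell\le z$. Then these layers can be evaluated without recomputation in a cache of size $O(\kappa M)$, with one load per weight and $O(\kappa A_a)$ other transfers.
\end{lemma}

\begin{proof}
Let $n=\max(1,\lfloor W_a/R_{az}\rfloor)\le W_z$. Choose integers $0=p^z_0<\dots<p^z_n=W_z$ with gaps at most $2W_z/n$. For earlier layers put $p^{\ell-1}_0=0$ and
\[
p^{\ell-1}_m=\min\big(W_{\ell-1},\ \sigma_\ell p^\ell_m+R_\ell-\sigma_\ell\big)\qquad(m\ge1).
\]
Strip $m$ of layer $\ell$ consists of the columns in $[p^\ell_{m-1},p^\ell_m)$. It reads only strips $1,\dots,m$ of layer $\ell-1$. This is true even if its filters wrap around, since then $p^{\ell-1}_m=W_{\ell-1}$. Strip $1$ reads only strip $1$. Any other strip $m$ reads at most $2(R_\ell-\sigma_\ell)$ columns outside strip $m$. Over all strips this makes at most $\varepsilon_\ell W_{\ell-1}$ outside columns, where
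\[
\varepsilon_\ell=2(n-1)(R_\ell-\sigma_\ell)/W_{\ell-1},\qquad\sum_\ell\varepsilon_\ell\le2
\]
by \eqref{eq:field}. By the same identity, a strip and the columns it reads occupy a fraction $O(\min(1,R_{az}/W_a))$ of the width of their layers. Treat rows likewise, obtaining numbers $\varepsilon'_\ell$.

A \emph{piece} is given by an image, a column strip and a row strip, and extends through all the layers. Keep the weights in cache, take the pieces in lexicographic order, and evaluate each one layer by layer. Load what it reads from layer $a$ or from earlier pieces. Store its part of layer $z$ and whatever later pieces will read. The data held from layer $\ell$ amount to
\[
O\big((A_\ell/B)\min(1,R_{az}/W_a)\min(1,S_{az}/H_a)\big)=O(\kappa M)
\]
words, and two layers are held at a time. Layers $a$ and $z$ cost $O(\kappa A_a)$ transfers. The loads from any other layer $\ell-1$ number at most
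\[
A_{\ell-1}\big((1+\varepsilon_\ell)(1+\varepsilon'_\ell)-1\big)\le2\kappa A_a(\varepsilon_\ell+\varepsilon'_\ell),
\]
and there are no more stores than loads in that layer. Sum over $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:once}]
Take a fusable block $(i,j)$. If it is mixing, with last dense interior layer $d$, split it into the \emph{parts} $(i,d-1)$, $(d-1,d)$, $(d,j-1)$ and $(j-1,j)$. Otherwise split it into $(i,j-1)$ and $(j-1,j)$. Omit empty parts. We show that each part costs $O(\kappa T(i,j))$, plus a constant times its number of weights.

Lemma~\ref{lem:sweep} applies to $(i,d-1)$, because $E_{i,j-1}$ counts all its weights and $V_{i,j-1}$ counts all the channels of layer $i$. The parts $(d,j-1)$ and $(i,j-1)$ have no dense layer. There we apply the lemma to each channel separately, with $\kappa=1$, at a total cost of $O(\kappa A_i)$.

The single layers are handled by Theorem~\ref{thm:UB}. For layer $j$ we have $A_{j-1}\le\kappa A_i$ and $U_{j-1,j}=N_j\le U_{ij}$. If layer $j$ is dense, then $A_jV_{j-1,j}=F_jN_j$, and otherwise $V_{j-1,j}\le V_{ij}$. Hence $T(j-1,j)\le\kappa T(i,j)$. For layer $d$, we have $F_d/C_d\le M$, so the first four terms of $T(d-1,d)$ are at most $\kappa A_i$. We also have $F_d\le\alpha M$, so the fifth is at most $\kappa\alpha A_i$.
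\end{proof}

An \emph{identity shortcut} joins two layers $a<z$ of the same shape. It adds the term $X_a(k,b,w+\delta,h+\delta')$ to the neuron $(k,b,w,h)$ of layer $z$, for fixed $0\le\delta<R_{az}$ and $0\le\delta'<S_{az}$.

\begin{corollary}
Add identity shortcuts whose ranges $(a,z]$ are disjoint, and let $\Phi$ be that of the original chain. Then Theorem~\ref{thm:LB} still holds. Moreover, there is a schedule without recomputation that uses $O(M)$ cache and $O(\Phi(M))$ transfers, with constants depending only on $\kappa$.
\end{corollary}

\begin{proof}
Deleting the shortcut terms from a schedule leaves a schedule for the chain, which proves the lower bound.

For the upper bound, take the parts used in Theorem~\ref{thm:once}. Whenever a part ends strictly inside a shortcut, cut the chain at both ends of that shortcut as well. This splits each long part into at most three, and Lemma~\ref{lem:sweep} applies to them with $\kappa M$ in place of $M$. If both ends of a shortcut are now ends of parts, store the sums of layer $z$, and add the shortcut and apply $f_z$ in a separate sweep of cost $O(A_z)$.

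Any other shortcut lies within one long part. Its terms come from the same piece or an earlier one, and each strip after the first reads at most $2(R_{az}-1)$ outside columns for it. By \eqref{eq:field}, these add up to a fraction at most $\sum_{a<\ell\le z}\varepsilon_\ell$ of the width. The ranges are disjoint, so the count in Lemma~\ref{lem:sweep} applies again. Each piece keeps its portion of layer $a$ in cache until it reaches layer $z$.
\end{proof}

Some dependence on $\kappa$ is necessary in Theorem~\ref{thm:once}.

\begin{proposition}
Take two dense $1\times1$ layers with $1,M,M$ channels and $N\ge M$ positions, where $M$ is large. Then $Q_0(M)\gtrsim NM^{3/2}$, while a schedule that at most doubles the number of multiplications moves $O(NM)$ words.
\end{proposition}

\begin{proof}
Hold the inputs of $\lfloor M/4\rfloor$ positions in cache, with one accumulator each. For each output channel, stream through the $2M$ weights it needs, rebuilding each hidden neuron with one multiplication when it is used. This costs $O(M^2)$ per group of positions.

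Without recomputation, every term of layer $2$ formed in round $t$ has its weight and its output in $\Delta_t$. By the Loomis--Whitney inequality, at most $(3M)^{3/2}$ of these terms also have their hidden neuron in $\Delta_t$. A hidden neuron that is used in the round but is outside $\Delta_t$ has all its $M$ uses in that round. This puts $M$ weights of its channel and $M$ outputs at its position into $\Delta_t$. So there are at most three such channels and three such positions, accounting for at most $9M$ terms. There are $NM^2$ terms in all, hence $\Omega(NM^{1/2})$ rounds.
\end{proof}

\section{Conclusions and Future Work}

For chains of directly evaluated convolution and pooling layers with periodic boundaries, a shortest path gives the optimal traffic, up to absolute constants in traffic and cache size. In this sense no interleaving of the layers, however irregular, does better than cutting the chain into blocks and tiling the last layer of each. Three questions remain.

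\textbf{Limited recomputation:} We have not determined $Q_0$ when $\kappa$ is large, nor the tradeoff between arithmetic and traffic in that case.

\textbf{Constants and implementation:} We have not optimized the constants or run experiments. The constants in the proofs are too large to certify a particular implementation.

\textbf{Other networks and machines:} Dilated filters, general branching and distributed memory are not covered. The bound on overlaps in Lemma~\ref{lem:overlap} uses the linear order of the layers, and a general graph would need a replacement for it.

\end{document}
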